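# A Telescoping Proof of the Asymptotic MSE Formula for LMS With Fixed Per-Tap Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Martin, Sethares, Williamson, and Johnson found the asymptotic mean squared error (MSE) of least mean square (LMS) algorithms in which each tap has its own gain. They held the gains fixed and used the classical gradient noise model. This paper proves their theorem under the same hypotheses by telescoping a single difference of squares. That identity gives convergence, the small step size formula, and the exact limit together. No steady state is assumed, and no covariance equation is solved. The method also applies to the fixed-gain algorithm without the gradient noise model, provided that the measurement noise is white and independent of the input, and that the regressors are either bounded and stationary or i.i.d. with finite fourth moments.**

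***Index Terms*—Adaptive filters, adjoint recursion, mean squared error, natural gradient, sparse channels.**

## I. INTRODUCTION

An adaptive filter can often identify a sparse channel more quickly if its large taps take larger steps than its small ones. To compare such a filter with LMS, the two should be tuned to the same final error. The main theorem of Martin *et al.* [1, Th. III.1] makes this possible. For a fixed gain matrix $D$, input correlation matrix $R$, and small step size $\mu$, it says that the gradient noise model has misadjustment $\mu\operatorname{tr}(DR)$ to first order.

There are three established routes to formulas of this kind. In [1], the weight error covariance is assumed to have settled, and the resulting matrix equation is solved, first approximately and then by an infinite series. Related equations are solved in [3]. The second route absorbs $D$ by a change of variables, as in [4], and decouples the modes in the manner of Widrow *et al.* [2]. The third and shortest is the energy conservation argument of Yousef and Sayed [5], which is applied to per-tap gains in [6] and has a counterpart for stochastic gradient descent in [7]. It also assumes a steady state. For i.i.d. data, Jain *et al.* [8] prove that one exists by a separate argument on the covariance matrices.

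These approaches all follow the random weight error forward in time. This paper instead carries a test vector backward, so that the variance contributed by each noise sample is proportional to the drop in the vector's squared length. The contributions then telescope, and the same drop forces the vector to zero, which removes the initial condition.

The ingredients are classical. Computing variances by a backward recursion is the adjoint method of [9], and the use of a decreasing quadratic form is Lyapunov's. The telescoping in Section IV is of the kind that gives the Parseval identity for the Kaczmarz algorithm [10], and its one-step identity is the noise-free energy relation of [5]. What is offered here is the proof obtained by combining them.

The hypotheses are listed in Section II, and the theorem is proved in Section III. Section IV replaces the gradient noise model by assumptions on the data, and Section V concludes.

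## II. PROBLEM SETUP AND MOTIVATION

A signal $y_k$ is estimated by $x_k^Tw_k$, where the regressor $x_k\in\mathbb R^n$ has correlation matrix $R=E[x_kx_k^T]$. Write $R=Q\Lambda Q^{-1}$, where $Q$ is orthogonal with columns $q_p$ and $\Lambda=\operatorname{diag}(\lambda_p)$. The matrix $R$ may be singular. For symmetric $M$, let $\|u\|_M^2=u^TMu$.

Let $w^*$ be an optimal weight vector, let $\xi_{\min}$ be its MSE, and let $v_k=w_k-w^*$. The algorithms of [1, eq. (13)] have the form

$$w_{k+1}=w_k+\mu D_k(-\nabla_k+N_k), \tag{1}$$

where $\nabla_k=2Rv_k$ is the gradient of the MSE and $N_k$ is the gradient noise. The analysis in [1] rests on the following hypotheses.

- **A1)** The gain $D_k=D$ is a constant diagonal matrix with positive diagonal entries. (Zero gains are treated in Section III-A.)
- **A2)** The noise satisfies $E[N_kv_k^T]=0$ and $E[N_kN_k^T]=4\xi_{\min}R$, and $v_0$ has finite second moments.
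- **A3)** The MSE at time $k$ is $\xi_k=\xi_{\min}+E\|v_k\|_R^2$.

Hypotheses A2 and A3 are the gradient noise model of [2]. The further assumption in [1] that the covariance of $v_k$ has stopped changing will not be needed. Under A1, the update becomes

$$v_{k+1}=(I-2\mu DR)v_k+\mu DN_k. \tag{2}$$

The obstacle noted in [1] is that $D$ and $R$ need not commute, so rotating by $Q$ does not decouple (2).

The displayed formulas were missing from the copy of [1] consulted, so they are restated here from its text, with constants normalized as in [2]. If the factor 2 in (2) is absorbed into the step size, replace $\mu$ by $\mu/2$ throughout.

## III. ANALYSIS

This section proves the theorem, shows that its range of step sizes is sharp, and compares the proof with earlier ones.

### A. Asymptotic Mean Squared Error

*Theorem III.1:* Assume A1–A3. Let $\mu>0$ be small enough that $D^{-1}-\mu R$ is positive definite, and let $P$ be the inverse of this matrix. Then $\xi_k$ converges to

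$$\xi=\xi_{\min}\bigl(1+\mu\operatorname{tr}(RP)\bigr). \tag{3}$$

In particular, as $\mu\to0$,

$$\xi=\xi_{\min}\Bigl(1+\mu\sum_{p=1}^n\lambda_p\,[Q^{-1}DQ]_{pp}\Bigr)+O(\mu^2). \tag{4}$$

*Proof:* Take $u_0$ in the range of $R$, and define $u_{j+1}=u_j-2\mu RDu_j$. Then

$$u_j-u_{j+1}=2\mu RDu_j,\qquad P(u_j+u_{j+1})=2Du_j.$$

The inner product of these two vectors is a difference of squares:

$$\|u_j\|_P^2-\|u_{j+1}\|_P^2=4\mu\|Du_j\|_R^2. \tag{5}$$

Thus $\|u_j\|_P^2$ decreases to a limit, so the right side of (5) tends to zero and $RDu_j\to0$. Hence $u_j\to0$. (This holds even for singular $R$. Every $u_j$ lies in the range of $R$, where $RD$ is one-to-one: if $u=Rz$ and $RDu=0$, then $u^TDu=z^TRDu=0$.)

Next, (2) gives

$$u_j^Tv_{i+1}=u_{j+1}^Tv_i+\mu(Du_j)^TN_i. \tag{6}$$

By A2, the two terms on the right are orthogonal, and the mean square of the second is $\mu\xi_{\min}$ times (5). Take mean squares in (6) with $i=k-1-j$, and add over $j=0,\dots,k-1$. The sum telescopes to

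$$E(u_0^Tv_k)^2=E(u_k^Tv_0)^2+\mu\xi_{\min}\bigl(\|u_0\|_P^2-\|u_k\|_P^2\bigr)\;\longrightarrow\;\mu\xi_{\min}\|u_0\|_P^2. \tag{7}$$

Since $\|v_k\|_R^2=\sum_p\lambda_p(q_p^Tv_k)^2$, taking $u_0=q_p$ for each $\lambda_p>0$ gives

$$\xi_k-\xi_{\min}\longrightarrow\mu\xi_{\min}\sum_p\lambda_p\,q_p^TPq_p,$$

which is (3). Substituting $P=D+O(\mu)$ gives (4). ∎

The sum in (4) equals $\operatorname{tr}(DR)$, whether or not $R$ is diagonal.

The proof also recovers the covariance found in the Appendix of [1]. If $R$ is nonsingular, then (7) holds for every $u_0$, which means that

$$E[v_kv_k^T]\longrightarrow\mu\xi_{\min}P=\mu\xi_{\min}(I-\mu DR)^{-1}D.$$

A sparse target may lead to zero entries on the diagonal of $D$. The corresponding taps never move, so suppose that they sit at their optimal values. Deleting them leaves a smaller system that satisfies A1–A3 and has the same $\xi_k$ and the same $\operatorname{tr}(DR)$. Thus (4) covers this case as well.

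### B. Stability Criteria

Let $\sigma$ be the largest eigenvalue of $RD$, which is similar to $D^{1/2}RD^{1/2}$. The step size condition of Theorem III.1 is equivalent to $\mu\sigma<1$, and it cannot be relaxed when $\xi_{\min}>0$.

To see this, suppose that $\mu\sigma\ge1$, and let $u_0$ be an eigenvector of $RD$ for $\sigma$. Then $u_0=Rz$ for some $z$, and $u_j=(1-2\mu\sigma)^ju_0$. Each of the $k$ uses of (6) now adds at least $4\mu^2\xi_{\min}\|Du_0\|_R^2>0$ to $E(u_0^Tv_k)^2$. Since $(u_0^Tv_k)^2\le\|z\|_R^2\|v_k\|_R^2$, it follows that $\xi_k\to\infty$.

### C. Comparison With Earlier Proofs

Identity (5) replaces the steady-state assumption, the covariance equation, and the series solution of [1]. Compared with modal decoupling, the proof needs no matrix square root, no change of variables, and no spectral analysis of the update matrix. Even the $q_p$ appear only because (4) is written in terms of them. Any expression of $R$ as a sum of outer products would give (3).

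The closest competitor is energy conservation, which under A1 and A2 reads

$$E\|v_{k+1}\|_{D^{-1}}^2-E\|v_k\|_{D^{-1}}^2=4\mu^2\xi_{\min}\operatorname{tr}(DR)-4\mu E\|v_k\|_R^2+4\mu^2E\|Rv_k\|_D^2. \tag{8}$$

If the left side is assumed to vanish and the last term is dropped, this is the quickest way to the first-order formula. A complete proof must also bound the last term and show that the left side tends to zero, since summing (8) controls only time averages. That calls for a separate convergence argument. The proof above needs neither step, because (5) is exact and is itself the convergence argument.

## IV. REMOVING THE GRADIENT NOISE MODEL

Hypotheses A2 and A3 are idealizations, particularly for a tapped delay line, in which successive regressors overlap. The backward argument can do without them. Consider the fixed-gain algorithm as it is implemented:

$$w_{k+1}=w_k+2\mu Dx_ke_k,\qquad e_k=y_k-x_k^Tw_k, \tag{9}$$

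with $w_0$ deterministic. Assume the following about the data.

- **B1)** The signal is $y_k=x_k^Tw^*+\eta_k$. The $\eta_k$ are uncorrelated, with mean zero and variance $\xi_{\min}$, and the noise sequence is independent of the regressor sequence.
- **B2)** For some $b>0$, either (a) the $x_k$ are strictly stationary and $\|x_k\|_D^2\le b$ almost surely, or (b) the $x_k$ are i.i.d. with finite fourth moments and $E[\|x_k\|_D^2\,x_kx_k^T]\preceq bR$.

In case (b), a suitable $b$ always exists, because $x_k$ lies in the range of $R$ almost surely. In case (a), no independence, mixing, or persistent excitation is required.

Small step size formulas for LMS with dependent regressors go back to Solo [11] and Butterweck [12]. In case (b) with nonsingular $R$, the upper bound below follows from the covariance bound in [8] after a change of variables. Li and Wu [13] also exploit the independence of the noise from the whole regressor sequence, in their case to obtain Gaussian limits.

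*Theorem IV.1:* Assume A1, B1, B2, and $0<\mu<1/b$. Then the MSE $Ee_k^2$ of (9) converges to a limit $\xi$, and

$$\mu\xi_{\min}\operatorname{tr}(DR)\le\xi-\xi_{\min}\le\frac{\mu\xi_{\min}\operatorname{tr}(DR)}{1-\mu b}. \tag{10}$$

In particular, (4) holds.

*Proof:* Let $x$ be one of the regressors, and let $u$ be a square-integrable vector determined by the others. Define a *step* along $x$ by

$$a=2\mu\,x^TDu,\qquad u'=u-ax.$$

Expanding the square gives $\mu(\|u\|_D^2-\|u'\|_D^2)=a^2(1-\mu\|x\|_D^2)$. Also, $E[a^2\|x\|_D^2]\le b\,Ea^2<\infty$. This is immediate in case (a), and it follows by conditioning on $u$ in case (b). Therefore

$$(1-\mu b)\,Ea^2\le\mu\bigl(E\|u\|_D^2-E\|u'\|_D^2\bigr)\le Ea^2. \tag{11}$$

For a step along $x_i$, the update (9) gives $u^Tv_{i+1}=(u')^Tv_i+a\eta_i$. Start from $u=x_k$, and step along $x_{k-1},\dots,x_0$ in turn. Call the coefficients $a_{k,1},\dots,a_{k,k}$ and the final vector $r_k$. These depend only on the regressors, and

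$$x_k^Tv_k=r_k^Tv_0+\sum_{j=1}^ka_{k,j}\,\eta_{k-j}. \tag{12}$$

Let $S_k=\sum_{j=1}^kEa_{k,j}^2$. Since $e_k=\eta_k-x_k^Tv_k$, B1 gives

$$Ee_k^2=\xi_{\min}(1+S_k)+E(r_k^Tv_0)^2. \tag{13}$$

Adding (11) over the $k$ steps and using $E\|x_k\|_D^2=\operatorname{tr}(DR)$ gives

$$(1-\mu b)S_k\le\mu\bigl(\operatorname{tr}(DR)-E\|r_k\|_D^2\bigr)\le S_k. \tag{14}$$

By stationarity, $Ea_{k,j}^2$ depends only on $j$. Thus $S_k$ is nondecreasing, and by (14) it converges. The theorem follows from (13) and (14) once $r_k\to0$ in mean square.

To show this, run (9) without noise from an arbitrary deterministic $v_0$. Then $D^{-1}v_{k+1}$ arises from $D^{-1}v_k$ by a step along $x_k$. Its coefficient is $2\mu x_k^Tv_k$, which equals $2\mu r_k^Tv_0$ by (12). Adding the left inequality of (11) over these steps gives $\sum_kE(r_k^Tv_0)^2<\infty$. Letting $v_0$ run through the coordinate vectors shows that $E\|r_k\|^2\to0$. ∎

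The upper bound in (10) is attained. For a tapped delay line driven by any strictly stationary sequence of $\pm1$ symbols, $\|x_k\|_D^2=\operatorname{tr}D=\operatorname{tr}(DR)$. With $b=\operatorname{tr}D$, the left inequalities in (11) and (14) are equalities, so $\xi=\xi_{\min}/(1-\mu\operatorname{tr}D)$, however the symbols are correlated.

## V. CONCLUSIONS AND FUTURE WORK

With fixed gains and the gradient noise model, the MSE theorem of [1] follows from one telescoping identity. The identity proves convergence and gives the exact limit throughout the stable range of step sizes. Under B1 and B2, the same method gives the first-order formula for the implemented fixed-gain algorithm, with explicit error bounds.

As in the theorem of [1], the gain matrix has been held constant. If it follows the current weights, the backward vector depends on the noise, and the orthogonality used in (7) and (13) is no longer guaranteed. Extending the argument to that setting is a natural next step.

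## REFERENCES

[1] R. K. Martin, W. A. Sethares, R. C. Williamson, and C. R. Johnson, Jr., "Exploiting sparsity in adaptive filters," *IEEE Trans. Signal Processing*, vol. 50, no. 8, 2002.

[2] B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, Jr., "Stationary and nonstationary learning characteristics of the LMS adaptive filter," *Proc. IEEE*, vol. 64, no. 8, 1976.

[3] K. Liu, L. Ziyin, and M. Ueda, "Noise and fluctuation of finite learning rate stochastic gradient descent," in *Proc. ICML*, 2021, arXiv:2012.03636.

[4] G. Zhang *et al.*, "Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model," arXiv:1907.04164, 2019.

[5] N. R. Yousef and A. H. Sayed, "A unified approach to the steady-state and tracking analyses of adaptive filtering algorithms," in *Proc. IEEE-EURASIP Workshop Nonlinear Signal and Image Processing*, vol. 2, 1999, pp. 699–703.

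[6] J. Chen, J. C. M. Bermudez, and C. Richard, "Steady-state performance of non-negative least-mean-square algorithm and its variants," arXiv:1401.6376, 2014.

[7] S. Yaida, "Fluctuation-dissipation relations for stochastic gradient descent," in *Proc. ICLR*, 2019, arXiv:1810.00004.

[8] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford, "A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares)," arXiv:1710.09430, 2017.

[9] J. H. Laning and R. H. Battin, *Random Processes in Automatic Control*. New York: McGraw-Hill, 1956.

[10] S. Kwapień and J. Mycielski, "On the Kaczmarz algorithm of approximation in infinite-dimensional spaces," *Studia Math.*, vol. 148, 2001.

[11] V. Solo, "The limiting behavior of LMS," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 37, no. 12, 1989.

[12] H. J. Butterweck, "A steady-state analysis of the LMS adaptive algorithm without use of the independence assumption," in *Proc. ICASSP*, 1995.

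[13] X. Li and W. B. Wu, "Gaussian limits for SGD without stationary moments," arXiv:2610.05599, 2026.
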